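# Matched Momentum Compensation for Elastic Distributed Training: How Often Can the Machines Change?

Claude

*Autonomous unpublished manuscript*

## Abstract

In elastic distributed training, the number of machines changes during a run and the learning rate is scaled along with it. Dynamic SGD compensates the momentum state by spreading each increase over $T$ steps. We ask how small $T$ can be if a scheduler may change the machines every $T$ steps and momentum must keep its accelerated rate. We answer this up to an additive constant for quadratic losses with condition number $\kappa$ and momentum $1-\kappa^{-1/2}$. If the largest learning rate is a fraction $\rho$ of the limiting stability threshold, the shortest compensation has length

$$
\frac{\log\kappa-\frac72\log\log\kappa}{2\log\Lambda}+O(1),\qquad \Lambda=\frac{1+\sqrt{1-\rho}}{1-\sqrt{1-\rho}} .
$$

The lower bound allows arbitrary real learning rates and momentum coefficients during the compensation. The upper bound is attained by an explicit rule with positive, bounded coefficients. Learning rate warm-up is exponentially slower: whatever its shape, it diverges on some schedule unless the changes are of order $\sqrt\kappa$ steps apart.

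## 1. Introduction

A training job on shared or preemptible hardware gains and loses machines at times that it does not choose. If the batch size per machine is fixed, the usual response is to scale the learning rate linearly with the number of machines [2]. Lin et al. [1] observed that this disrupts momentum SGD, because the momentum state was accumulated at the old batch size. Their Dynamic SGD ramps the learning rate over $T$ steps, and they found $T=8k$ to work well for a $k$-fold increase. They left other compensation strategies to future work.

The length $T$ determines how quickly a job can use new machines and how soon it is ready for the next change. The momentum state remembers about $1/(1-\mu)$ gradients, where $\mu$ is the momentum coefficient. It is therefore natural to expect that compensation needs about $1/(1-\mu)$ steps, and the existing guarantees that we know of have this order [4, 10].

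In this paper, we show that about $\log\frac1{1-\mu}$ steps are necessary and sufficient. A short sequence of learning rates and momentum coefficients can convert the old momentum state into one suited to the new learning rate, simultaneously in every curvature direction.

Our contributions are:

1. A rule, *matched compensation*, that keeps the order of both the convergence rate and the noise floor of static training on every schedule.
2. A lower bound showing that no accelerated rule is shorter by more than a constant number of steps.
3. A proof that every learning rate warm-up needs order $1/(1-\mu)$ steps between changes merely to avoid divergence. This covers both strategies proposed in [1].

## 2. Background

### 2.1 Momentum SGD with a Changing Number of Machines

Let $k_t\in\{1,\dots,K\}$ be the number of machines at iteration $t$, and let $g_t$ be the mini-batch gradient. We write heavy-ball momentum [3] as

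$$
w_{t+1}=w_t-a_tg_t+b_t(w_t-w_{t-1}),\qquad w_{-1}=w_0. \tag{1}
$$

An *ordinary step* with $k$ machines uses the linearly scaled pair $(a_t,b_t)=(k\eta,\mu)$.

**Assumption 1.** The loss is $L(w)=\frac12w^\top Aw$, where $A$ is symmetric with spectrum in $[1/\kappa,1]$. The gradient is $g_t=Aw_t+\varepsilon_t$, where the $\varepsilon_t$ are martingale differences with $\mathbb E\|\varepsilon_t\|^2\le\sigma^2/k_t$. The schedule $(k_t)$ is deterministic but is not announced in advance. For fixed $K\ge2$ and $\rho\in(0,1)$,

$$
\delta=\kappa^{-1/2},\qquad \mu=1-\delta,\qquad \eta=4\rho/K .
$$

Static training on $K$ machines is stable when $K\eta<2(1+\mu)$. Thus $\rho$ is the fraction of this range in use as $\mu\to1$.

Throughout, $\kappa$ is sufficiently large. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K$ and $\rho$ unless stated otherwise.

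### 2.2 Compensation Rules

A *rule of length $T$* assigns a list of $T$ real pairs $(a,b)$ to every ordered pair $k\ne k'$. When the number of machines changes from $k$ to $k'$, the next $T$ steps use this list. All other steps are ordinary. The lists may depend on $\kappa,\rho,K$.

A schedule is *$T$-spaced* if consecutive changes are at least $T$ steps apart. Consider the noiseless iterates for all $A$, all $w_0$ and all $T$-spaced schedules. A rule is

- *stable* if each such trajectory is bounded;
- *$\alpha$-accelerated*, for $\alpha>0$, if each satisfies $\limsup_t\|w_t\|^{1/t}\le e^{-\alpha/\sqrt\kappa}$.

Padding the lists with ordinary steps preserves both properties.

A *warm-up rule* changes only the learning rate, in either standard implementation of momentum.

- **Buffer form.** Here $u_{t+1}=\mu u_t+g_t$ and $w_{t+1}=w_t-\eta\gamma_tu_{t+1}$. The list is $(a_j,b_j)=(\eta\gamma_j,\ \mu\gamma_j/\gamma_{j-1})$ for $1\le j\le T$, where $\gamma_0=k$, $\gamma_T=k'$, and the other $\gamma_j\neq0$ are arbitrary. Immediate linear scaling and Dynamic SGD have this form.
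- **Velocity form.** Here $b_j=\mu$ and the $a_j\ge0$ are arbitrary. The alternative in the appendix of [1] has this form.

## 3. Methods

We first explain the difficulty informally and then define the rule.

### 3.1 Resonance with the Scheduler

**Mismatch at a Change.** Along an eigenvector of $A$ with eigenvalue $\lambda\gg\delta^2$, the state $(w_t,w_{t-1})$ rotates on a slowly shrinking ellipse. The shape of the ellipse depends on $k$ and $\lambda$. If a compensation maps the old ellipse to the new one with distortion $\varsigma$, a well-timed change increases the energy by a relative amount of order $\varsigma$. Friction removes only about $\delta T$ between changes.

**Matching All Curvatures.** We therefore need distortion $O(\delta T)$ for all these $\lambda$ at once. The squared distortion turns out to be the error in approximating a square root by a polynomial of degree about $2T$. We choose a good polynomial first and recover the steps from it.

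### 3.2 Matched Compensation

Let $W_n$ be the degree-$n$ Chebyshev polynomial of $[0,\rho]$, normalized by $W_n(\rho)=1$. Let $\xi=c_0\delta$, where $c_0>0$ is a small constant.

**Algorithm 1** (list of length $T=n+1$ for a change from $k$ to $k'$).

1. Put $s=\min(k,k')/\max(k,k')$ and $F(x)=\sqrt{(1-x)(1-sx)}$. Let $P$, of degree at most $2n$, interpolate $F$ at the zeros of $xW_n(x)^2$, counted with multiplicity.
2. Substitute $x=-z^2$, and put $\beta=\sqrt{1+z^2}$, $\beta_s=\sqrt{1+sz^2}$ and $\zeta=(\beta-z)^2$. Factor $P^2-F^2=f(\zeta)f(1/\zeta)$, where $f$ is a real polynomial with no zero in $|\zeta|<1$.
3. Let $G=\pm\zeta^{-2n-1}f(\zeta)$, with the sign making $G>0$ at $\zeta=-1$. Write $G=E-\beta B$ with polynomials $E,B$ in $z$, and put $V=(P-E)/\beta^2$.
4. Starting from $r_0=z+(B+\beta_s)/V$, compute the continued fraction
$$
h_j=\lim_{z\to+\infty}r_j/z,\qquad r_{j+1}=1/(r_j-h_jz). \tag{2}
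$$
5. Multiply $h_0,\dots,h_{2n+1}$ by $\frac12\sqrt{\eta\max(k,k')}$. Reverse their order if $k<k'$. Put $h_{-1}=h_0$.
6. For $t=0,\dots,n$, output
$$
a_t=h_{2t}h_{2t+1}e^{-\xi h_{2t+1}},\qquad b_t=\frac{h_{2t+1}}{h_{2t-1}}\,e^{-\xi(h_{2t-1}+h_{2t+1})}. \tag{3}
$$

Appendix B shows that every step is well defined. The lists are computed before training, and using them requires no extra gradients or momentum buffers.

## 4. Related Work

### 4.1 Momentum with Changing Learning Rates

Goyal et al. [2] discuss the correction between the buffer and velocity forms, and Defazio [5] studies abrupt parameter changes through primal averaging. The closest guarantee we know is that of Kondo and Iiduka [4], who allow changing learning rates and batch sizes on smooth nonconvex losses. They require successive learning rates to have ratio below $\mu^{-2}$, so a $K$-fold increase takes at least of order $\log K/(1-\mu)$ steps. Their loss class is broader than ours, but their steps satisfy $a_t=O(1-\mu)$ in our normalization. General dwell-time arguments for switched systems [10] also give spacing of order $1/(1-\mu)$.

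Topollai and Choromanska [6] study the duration of the initial warm-up using a quadratic model without momentum. He and Zhang [7] accelerate heavy ball with schedules chosen by the optimizer. Nesterov-type methods can tolerate varying steps [9], but they are not of the form (1). Quadratics are the natural class for our question, since constant-parameter heavy ball does not accelerate on all smooth strongly convex functions [8].

### 4.2 Variable Steps and Impedance Matching

Without friction, (1) is the Störmer–Verlet method. Skeel [11] showed that varying its step size can destabilize it however small the steps are; see also [12]. This resonance is the mechanism behind our lower bounds. We quantify how far any transition of a given length can suppress it.

Choosing a polynomial, factoring it and expanding a continued fraction is Darlington's method of network synthesis [13]. Its use with Chebyshev polynomials for impedance matching is classical [14]. Related continued fractions produce finite-difference absorbing layers [15], and Korotyaev [16] treats inverse scattering for Jacobi matrices that are constant outside a finite set. Our problem has two different frequency-dependent terminations, and it requires bounds on all intermediate states that are uniform in the length. For these bounds we adapt the exponential representation used for reflectionless Jacobi matrices [17].

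## 5. Theoretical Results

Define

$$
\Lambda=\frac{1+\sqrt{1-\rho}}{1-\sqrt{1-\rho}},\qquad T_*=\frac{\log\kappa-\frac72\log\log\kappa}{2\log\Lambda}.
$$

All statements are under Assumption 1.

**Theorem 2 (Convergence with Matched Compensation).** *For a suitable $c_0$ and some $T\le T_*+C$, Algorithm 1 gives a rule of length $T$ with all coefficients in $[c,C]$. On every $T$-spaced schedule and at every iteration $t$,*

$$
\mathbb E\,L(w_t)\le Ce^{-ct/\sqrt\kappa}L(w_0)+C\frac{\eta\sigma^2}{1-\mu}. \tag{4}
$$

**Theorem 3 (Shortest Compensation).** *For each $\alpha>0$ there is $C_\alpha=C_\alpha(K,\rho)$ such that, for large $\kappa$, every $\alpha$-accelerated rule has length at least $T_*-C_\alpha$.*

**Theorem 4 (Learning Rate Warm-up).** *Every stable warm-up rule has length at least $c\sqrt\kappa$. Conversely, immediate linear scaling is $c$-accelerated when padded to length $\lceil C\sqrt\kappa\rceil$.*

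**Remark 1.** Both terms in (4) have the same order in $\kappa$ as in static training. The number $T_*$ does not depend on $K$, which enters the optimal length only through the additive constant. For $\rho=3/4$ we have $\Lambda=3$, so asymptotically each extra compensation step allows $1/(1-\mu)$ to triple.

**Remark 2.** By Theorem 4, no shape of warm-up improves the tolerable frequency of changes by more than a constant factor over having no warm-up. For $\mu$ near one, Dynamic SGD can diverge even with exact gradients. This is consistent with the experiments in [1], where $\mu=0.9$ and changes are several epochs apart. Resetting the momentum at each change also needs length $\Omega(\sqrt\kappa)$ to remain accelerated, by Lemma 8.

**Remark 3.** An arbitrary schedule can be handled by reading $k_t$ once every $T$ steps. The learning rate then equals $k_t\eta$ whenever $k_t$ has been constant for $2T$ steps. Bound (4) still holds, since its proof uses only $\mathbb E\|\varepsilon_t\|^2\le\sigma^2$.

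Theorem 2 is proved in Appendices B and C, and Theorems 3 and 4 in Appendix D.

## 6. Conclusion and Future Work

We determined the shortest momentum compensation that preserves acceleration under elastic scheduling, up to an additive constant. It is logarithmic in the memory of the momentum state, while learning rate warm-up needs time linear in that memory.

The results are asymptotic in $\kappa$ and concern quadratics with additive noise. We have not optimized the constants or tested the rule on neural networks. As in [1], a rule here depends only on the old and new machine counts. Whether randomization or knowledge of earlier changes can shorten it further is open.

# Appendix

## A. Preliminaries

We use the following classical facts.

- **Markov's inequality.** On an interval of length $\ell$, a polynomial of degree $m$ satisfies $\max|p'|\le(2m^2/\ell)\max|p|$.
- **Fejér–Riesz factorization.** A nonzero, nonnegative cosine polynomial of degree at most $m$ equals $f(\zeta)f(1/\zeta)$ on $|\zeta|=1$, for a real polynomial $f$ of degree at most $m$ with no zero in $|\zeta|<1$.
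- **Positive real functions.** These are the analytic functions on $\operatorname{Re}z>0$ that have nonnegative real part and are real for real $z$. If $r\not\equiv0$ is positive real, so are $1/r$ and $r-hz$, where $h=\lim_{z\to+\infty}r/z$. If $r$ is also odd and meromorphic at infinity, it has a simple pole or simple zero there, with positive coefficient.

The ratio $s\in(0,1)$ takes finitely many values, so constants may depend on it.

**Lemma 5.** *Let $\nu\in\{0,1\}$, and let $W$ be a real polynomial of degree $J\ge3$ with all zeros in $[0,1)$. Let $p$, of degree less than $J$, interpolate $x^\nu F(x)$ at these zeros, with multiplicity. Then, for $x\le1$,*

$$
p(x)-x^\nu F(x)=\frac{W(x)}{\pi}\int_1^{1/s}\frac{y^\nu\sqrt{(y-1)(1-sy)}}{W(y)\,(y-x)}\,dy. \tag{5}
$$

*Proof.* The function $(x^\nu F-p)/W$ is analytic off $[1,1/s]$ and vanishes at infinity. On the cut, $F(y\pm i0)=\mp i\sqrt{(y-1)(1-sy)}$. Cauchy's formula around the cut gives (5) for $x<1$, and the case $x=1$ follows by taking a limit. ∎

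Let $W$ be the degree-$J$ Chebyshev polynomial of $[x_0,x_1]$, where $x_0=O(1/J)$ and $x_1=\rho+O(1/J)$. For $y\in[1,1/s]$ and large $J$, we have $W(y)=\cosh(J\varphi(y))$ with $\varphi(y)=\operatorname{arcosh}\frac{2y-x_0-x_1}{x_1-x_0}$. Since $\varphi(1)=\log\Lambda+O(1/J)$ and $\varphi'\asymp1$,

$$
c\Lambda^Je^{cJ(y-1)}\le W(y)\le C\Lambda^Je^{CJ(y-1)}. \tag{6}
$$

## B. The Frictionless Transition

Put $e_n=n^{-3/4}\Lambda^{-n}$. For $|h\omega|<2$, define the quadratic form

$$
N_h(X,Y)=\frac{X^2-h\omega XY+Y^2}{\sqrt{1-h^2\omega^2/4}} .
$$

**Lemma 6.** *For large $n$, Steps 1–4 of Algorithm 1 give $h_j\in[c,C]$, with $h_0=2$ and $h_j=2\sqrt s$ for $j>2n$. For each $|\omega|\le\sqrt\rho$, there are quadratic forms $Q_j$, $j\ge0$, such that:*

1. *$Q_j(Y_{j-1},Y_j)$ is independent of $j$ along every real solution of*
$$
Y_{j+1}+Y_{j-1}=\omega h_jY_j; \tag{7}
$$
2. *$Q_j(X,Y)\asymp X^2+Y^2$, uniformly in $j,n,\omega$;*
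3. *$Q_0=(1+O(e_n))N_2$, and $Q_j=N_{2\sqrt s}$ for $j>2n$.*

*Proof.* **The polynomial.** Apply (5) with $\nu=0$ and $W=xW_n^2$. It gives $P(0)=1$, $P(1)>0$, and $P\ge F$ on $[0,1]$. Let $\rho'=(1+\rho)/2$. We have $|W_n|\le1$ on $[0,\rho]$, and $|W_n|\le\Lambda_1^n$ on $[0,\rho']$ for some $\Lambda_1<\Lambda$. Using (6) and $\int_0^\infty\sqrt u\,e^{-cnu}du\asymp n^{-3/2}$, we obtain

$$
P-F\le Ce_n^2\ \text{ on }[0,\rho],\qquad P-F\le Ce^{-cn}\ \text{ on }[0,\rho']. \tag{8}
$$

**The factorization.** Take principal square roots on $\operatorname{Re}z>0$ and extend them continuously to the imaginary axis. Then $F=\beta\beta_s$. In the open half-plane, $|\beta-z|<|\beta+z|$ and $(\beta-z)(\beta+z)=1$, so $0<|\zeta|<1$. For $z=i\omega$, the point $\zeta$ traverses the unit circle when $|\omega|\le1$, and lies in $(-1,0)$ when $|\omega|>1$.

Since $x=(2-\zeta-\zeta^{-1})/4$, the function $P^2-F^2$ is a nonnegative cosine polynomial of degree at most $4n$. Hence $f$ exists. Because $\zeta^{\pm1}=1+2z^2\mp2z\beta$, the real polynomials $E$ and $B$ are respectively even and odd, and $\deg E\le4n+2$. Replacing $\beta$ by $-\beta$ inverts $\zeta$, so

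$$
E^2-\beta^2B^2=P^2-F^2 .
$$

At $z=\pm i$, the choice of sign gives $E=P$. At $z=0$, we have $E=0$. Thus $V$ is an even polynomial in $z$ with

$$
\deg V\le4n,\qquad V(0)=1,\qquad V(P+E)=\beta_s^2-B^2. \tag{9}
$$

**The function $r_0$ is positive real.** Put $l_0=\beta-z$, $H=r_0+l_0$ and $R=(P-F)/G$. Direct calculation gives $\beta VH=P+F-G$ and $F^2-(P-G)^2=2G(P-E)$. Therefore

$$
\frac1H=\frac{1-R}{2\beta}=\frac{\beta_s-B-\beta V}{2G}. \tag{10}
$$

In the closed half-plane, $G$ can vanish only at points $i\omega$ with $|\omega|<1$. On this segment,

$$
|R|^2=\frac{P-F}{P+F}<1, \tag{11}
$$

so any singularity of the meromorphic function $R$ there is removable. Since $f(0)\ne0$, we also have $R=O(|z|^{-2})$ at infinity. It follows that $1/H$ is analytic in the open half-plane, and bounded and continuous on its closure. Moreover, $r_0\sim2z$ at infinity.

For $z=i\omega$ with $|\omega|<s^{-1/2}$, the number $\beta_s^2-B^2$ is positive because $B$ is imaginary. By (9), $V$ has no zero on this segment, so $V>0$ there. Outside the segment, $\beta_s$ is imaginary. Hence $\operatorname{Re}r_0=\operatorname{Re}\beta_s/V\ge0$ on the axis, apart from finitely many poles.

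Consequently $\operatorname{Re}(1/H)\ge0$ on the axis. By the minimum principle, $1/H$ is positive real, and so is $H$. Thus $r_0=H-l_0$ is analytic in the half-plane and $\operatorname{Re}r_0\ge-1$. The minimum principle for harmonic functions bounded below permits finitely many exceptional boundary points. It gives $\operatorname{Re}r_0\ge0$.

**The continued fraction.** The function $r_0$ is irrational, and it extends to an odd meromorphic function near infinity. By induction and Appendix A, every $r_j$ in (2) has these properties and is positive real, and every $h_j$ is positive. Also $h_0=2$.

Write $r_j=(U_j+\beta_s)/V_j$, with $U_0=zV+B$ and $V_0=V$. Then

$$
U_{j+1}=h_jzV_j-U_j,\qquad V_jV_{j+1}=\beta_s^2-U_{j+1}^2. \tag{12}
$$

By (9) and induction, $V_j$ divides $\beta_s^2-U_j^2$. So $U_j$ is an odd polynomial, $V_j$ is an even polynomial, and $V_j(0)=1$.

At infinity, $(\beta_s-U_{j+1})/V_j=1/r_{j+1}=O(1/z)$. If $\deg V_j\ge2$, this forces $\deg U_{j+1}\le\deg V_j-1$, and hence $\deg V_{j+1}\le\deg V_j-2$. If $V_j=1$, it forces $U_{j+1}=\sqrt s\,z$ and $V_{j+1}=1$. Therefore $r_j=\sqrt s\,z+\beta_s$ and $h_j=2\sqrt s$ for $j>2n$.

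**The conserved forms.** Define positive real functions $l_{j+1}=1/(h_jz+l_j)$ and $H_j=r_j+l_j$. Now let $z=i\omega$ with $|\omega|<1$. Both $r_j$ and $\overline{l_j}$ have positive real part, and both sequences satisfy

$$
r=i\omega h_j+1/r',
$$

where $r,r'$ are the terms with indices $j,j+1$. Define

$$
Q[r](X,Y)=\frac{|X+irY|^2}{\operatorname{Re}r}.
$$

If $Y_+=\omega h_jY-X$, then $X+irY=(i/r')(Y+ir'Y_+)$. Since $\operatorname{Re}r=\operatorname{Re}r'/|r'|^2$, both $Q_j:=Q[r_j]$ and $Q[\overline{l_j}]$ are conserved by (7). This proves statement 1.

These two forms have determinant one. The trace of the first relative to the second is $2+|r_j-\overline{l_j}|^2/(\operatorname{Re}r_j\operatorname{Re}l_j)$. Their relative eigenvalues are therefore

$$
\left(\frac{1+\varrho}{1-\varrho}\right)^{\pm1},\qquad \varrho=\frac{|r_j-\overline{l_j}|}{|H_j|}.
$$

Conservation makes $\varrho$ independent of $j$. At $j=0$, (10) gives $r_0-\overline{l_0}=H-2\beta=RH$, so $\varrho=|R|$. We have $Q[\overline{l_0}]=N_2$ and $Q[\sqrt s\,z+\beta_s]=N_{2\sqrt s}$. Statement 3 now follows from (8) and (11).

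**Uniform bounds on the forms.** Let $I=[-\sqrt\rho,\sqrt\rho]$ and $I'=[-\sqrt{\rho'},\sqrt{\rho'}]$, and put $e'=\max_{\omega\in I'}|R|\le Ce^{-cn}$. The identity $\varrho=|R|$ can be written as $|2\operatorname{Re}r_j-H_j|=|R||H_j|$. Thus

$$
H_j=\frac{2\beta_s}{V_j}\,(1+O(e'))\qquad\text{for }\omega\in I'. \tag{13}
$$

The function $\log H_j$ has imaginary part bounded by $\pi/2$. Its boundary real part is therefore a conjugate function:

$$
\log|H_j(i\omega)|=\mathrm{const}_j\pm\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\arg H_j(iy)\left(\frac1{y-\omega}-\frac y{1+y^2}\right)dy\quad\text{a.e.}
$$

For $\omega\in I$, the integral over $\mathbb R\setminus I'$ is bounded by $C$. On $I'$, (13) gives $|\arg H_j|\le Ce'$. The Hilbert transform is bounded on $L^2$, so the integral over $I'$ has $L^2(I)$ norm at most $Ce'$. By Chebyshev's inequality and (13), there is $v_j>0$ such that $V_j(i\omega)\asymp v_j$ on $I$, outside a set of measure at most $Ce'^2$.

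Every point of $I$ lies within $Ce'^2$ of a nonexceptional point. Over this distance, Markov's inequality bounds the variation of $V_j$ by $Cn^2e'^2\max_IV_j$. Since $n^2e'^2\to0$, we first get $\max_IV_j\le Cv_j$, and then $V_j\asymp v_j$ on all of $I$. As $V_j(0)=1$, we conclude that $V_j\asymp1$ on $I$.

By (12), the $U_j$ are uniformly bounded on $I$ as well. Hence $|r_j|\le C$ and $\operatorname{Re}r_j\ge c$, which proves statement 2. Evaluating (2) at $z=i\sqrt\rho$ gives $h_j\le C$.

**Lower bound on the coefficients.** For this paragraph, put $h_j=2$ for $j<0$. Let $\mathbf J$ be the Jacobi matrix on $\ell^2(\mathbb Z)$ with zero diagonal and off-diagonal entries $(h_jh_{j+1})^{-1/2}$. Its eigenvalue equation for the vector $(\sqrt{h_j}\,Y_j)$ is (7). Its spectrum is symmetric. By Weyl's theorem, its essential spectrum is $[-s^{-1/2},s^{-1/2}]$.

For $\omega>s^{-1/2}$, the solution of (7) decaying at $+\infty$ has $Y_{j-1}/Y_j=-ir_j(i\omega)$. This is immediate for large $j$, and follows for all $j\ge0$ from (2), allowing the value $\infty$. The solution decaying at $-\infty$ has $Y_{-1}/Y_0=il_0(i\omega)$. An eigenvalue at $\omega$ would thus give $H(i\omega)=0$, contradicting the boundedness of $1/H$.

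Hence $\|\mathbf J\|\le s^{-1/2}$, and so $h_jh_{j+1}\ge s$. Together with $h_{j+1}\le C$, this gives $h_j\ge c$. ∎

## C. Convergence with Matched Compensation

Consider one eigenvalue $\lambda\in[\delta^2,1]$, initially without noise. Write $w_-,w,w_+$ for consecutive iterates, and put $d=w-w_-$ and $\mathcal D=d^2+\lambda w^2$. Constants are independent of $c_0$ until we fix it below.

For $k$ machines, put $\theta=k\eta\lambda\le4\rho$ and $\chi=\xi\sqrt{k\eta}\le c_0\sqrt\theta$. Define

$$
\mathcal E_k=\frac{\frac{1+\mu}2d^2+\theta ww_-+\chi(w^2-w_-^2)+\chi^2w^2}{k\eta\sqrt{1-\theta/4}}. \tag{14}
$$

**Lemma 7.** *If $c_0$ is small enough, then $\mathcal E_k\asymp\mathcal D$, and an ordinary step multiplies $\mathcal E_k$ by at most $e^{-c\xi}$.*

*Proof.* The numerator of (14) is $d^2-\theta wd+\theta w^2+O((c_0+\delta)\mathcal D)$. Since $\theta\le4\rho<4$, the first claim follows.

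Put $S=w_+-w_-$ and $\Delta=w_+-2w+w_-$. The update reads $(1+\mu)\Delta=-2\theta w-\delta S$. The first two terms of the numerator together change by

$$
S\left(\tfrac{1+\mu}2\Delta+\theta w\right)=-\tfrac\delta2S^2 .
$$

The third term changes by $\chi$ times

$$
2w\Delta+\tfrac12(S^2+\Delta^2)=-2\theta\left(1-\tfrac\theta4\right)w^2+O\!\left(S^2+\delta|wS|+\delta\theta w^2\right).
$$

Because $\delta\le C\sqrt\theta$, this expression is at most $-(1-\rho)\theta w^2+CS^2$. The fourth term changes by $O(\chi^2\mathcal D/\sqrt\theta)=O(c_0\chi\mathcal D)$.

Finally, $d=(S+\theta w)/(1+\mu)$ gives $\mathcal D\le C(S^2+\theta w^2)$. For small $c_0$, the total change is therefore at most $-c\xi\mathcal D$. ∎

*Proof of Theorem 2.* Put $\omega=\sqrt\lambda$. The rescaling in Step 5 corresponds to using Lemma 6 at frequency $\frac12\sqrt{\eta\max(k,k')}\,\omega\le\sqrt\rho$. Reversing the list replaces $Q_j(X,Y)$ by $Q_{2n+2-j}(Y,X)$. Hence statements 1 and 2 of Lemma 6 hold for the final list. Its endpoints are $h_0=\sqrt{k\eta}$ and $h_{2n+1}=\sqrt{k'\eta}$, and

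$$
Q_0=(1+O(e_n))N_{h_0},\qquad Q_{2n+2}=(1+O(e_n))N_{h_{2n+1}}. \tag{15}
$$

The coefficients (3) lie in $[c,C]$ because the $h_j$ do.

Count time from the start of a compensation, and set $u_t=-e^{-\xi h_{2t-1}}d_t/h_{2t-1}$. With $h=h_{2t+1}$, the update (3) becomes

$$
\tilde u=u_t+h_{2t}\lambda w_t,\qquad w_{t+1}=w_t-he^{-\xi h}\tilde u,\qquad u_{t+1}=e^{-2\xi h}\tilde u .
$$

Use the coordinates $q=\omega w$ and $p=u-\xi w$, and let $\tilde p=p_t+h_{2t}\omega q_t$. Then $\tilde u=\tilde p+\xi w_t$, and substitution gives

$$
\begin{aligned}
q_{t+1}&=e^{-\xi h}(q_t-h\omega\tilde p)+O(\xi^2|q_t|),\\
p_{t+1}&=e^{-\xi h}\tilde p+O(\xi^2|\tilde p|+\xi^2|q_t|/\omega).
\end{aligned}
$$

Apart from the factor $e^{-\xi h}$ and the errors, these are two steps of (7), with $(Y_{2t-1},Y_{2t})=(-1)^t(-p_t,q_t)$. Since $\omega\ge\delta$, the errors have relative size $O(c_0\xi)$. Statements 1 and 2 of Lemma 6, together with $h\ge c$, give

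$$
Q_{2t+2}(-p_{t+1},q_{t+1})\le e^{-c\xi}\,Q_{2t}(-p_t,q_t) \tag{16}
$$

for small $c_0$. We now fix $c_0$. All the forms in (16) are comparable to $\mathcal D$.

At the start of the compensation, $h_0p=-(e^{-\xi h_0}d+\chi w)$. Therefore

$$
k\eta\sqrt{1-\theta/4}\;N_{h_0}(-p,q)=(d+\chi w)^2-\theta wd+\theta w^2+O(\delta\mathcal D).
$$

This agrees with the numerator of (14) up to $O(\delta\mathcal D)$. The same calculation applies at the end, with $k'$ in place of $k$. By (15) and (16),

$$
\mathcal E_{k'}(\text{end})\le\exp(-c\delta T+C\delta+Ce_n)\,\mathcal E_k(\text{start}).
$$

Take $n=\lceil T_*\rceil+n_0$. Since $\Lambda^{-T_*}=\delta(\log\kappa)^{7/4}$,

$$
\frac{e_n}{\delta n}\le\Lambda^{-n_0}\left(\frac{\log\kappa}n\right)^{7/4}\le C\Lambda^{-n_0}.
$$

For a large constant $n_0$ and large $\kappa$, a full compensation thus multiplies the energy by at most $e^{-c\delta T}$.

Combine this with Lemma 7, and use (16) for incomplete compensations at the two ends of a time interval. Between any times $t'\le t$, and from any state, the noiseless dynamics satisfy

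$$
\mathcal D_t\le Ce^{-c\delta(t-t')}\mathcal D_{t'} .
$$

The noise at step $j$ adds $-a_j\varepsilon_j$ to both $w$ and $d$. Contributions from different steps are orthogonal in expectation. Summing over the eigenvectors of $A$ gives

$$
\mathbb E\,L(w_t)\le Ce^{-c\delta t}L(w_0)+C\sigma^2\sum_{j\ge0}e^{-c\delta j}.
$$

Since $\eta\asymp1$, this is (4). ∎

## D. Lower Bounds

We use only one-dimensional losses and the machine counts $1$ and $K$. A step acts on $(w_t,w_{t-1})$ by the matrix

$$
\begin{pmatrix}1+b-a\lambda&-b\\1&0\end{pmatrix}.
$$

Let $M_\uparrow$ and $M_\downarrow$ be the products for the changes $1\to K$ and $K\to1$. Their entries are polynomials in $\lambda$ of degree at most $T$. Their determinants $m_\uparrow,m_\downarrow$ do not depend on $\lambda$.

### D.1 Acceleration Requires Keeping the Momentum

**Lemma 8.** *If a rule is $\alpha$-accelerated and $\delta T\le1/4$, then $|1-m_\uparrow m_\downarrow|\le C_\alpha\delta T$.*

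*Proof.* Take one or two ordinary steps with one machine, and then alternate the two compensations forever. The two prefixes produce linearly independent states. Hence, for $\lambda\in[\delta^2,1]$, both eigenvalues $y_1,y_2$ of $M_\downarrow M_\uparrow$ have modulus at most $e^{-2\alpha\delta T}$.

The polynomial

$$
\Phi(\lambda)=(1-y_1)(1-y_2)=1-\operatorname{tr}(M_\downarrow M_\uparrow)+m_\uparrow m_\downarrow
$$

has degree at most $2T$, and $|\Phi|\le4$ on $[\delta^2,1]$. Also $\Phi(0)=0$, since every step fixes $(1,1)$ when $\lambda=0$. On $[0,\delta^2]$, Markov's inequality gives

$$
|\Phi|\le8T^2\delta^2\max_{[0,1]}|\Phi|\le\tfrac12\max_{[0,1]}|\Phi| .
$$

So the maximum is at most $4$, and $|\Phi(\delta^2)|\le32T^2\delta^2$.

At $\lambda=\delta^2$, each factor $|1-y_i|$ is at least $c_\alpha\delta T$, so each is also at most $C_\alpha\delta T$. The claim follows from $|1-y_1y_2|\le|1-y_1|+|1-y_2|$. ∎

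### D.2 Stability Requires Small Distortion

Use the variable $x=K\eta\lambda/(2(1+\mu))$, and restrict it to $[C_0\delta^2,\rho]$ for a large constant $C_0$. The corresponding $\lambda$ lies in $[\delta^2,1]$. Put $\tau_k=(1+\mu)(1-2kx/K)$ and

$$
\Gamma_k(w,w_-)=w^2-\tau_kww_-+\mu w_-^2 .
$$

An ordinary step multiplies $\Gamma_k$ by exactly $\mu$. The determinant of this form is

$$
D_k=(1+\mu)^2\,\frac{kx}K\left(1-\frac{kx}K\right)-\frac{\delta^2}4\asymp x. \tag{17}
$$

In the Euclidean structure with squared norm $\Gamma_k/\sqrt{D_k}$, an ordinary step is therefore $\sqrt\mu$ times a rotation. Its angle $\phi_k$ satisfies $\cos\phi_k=\tau_k/(2\sqrt\mu)$. For $k\in\{1,K\}$,

$$
|\sin2\phi_k|=|\tau_k|\sqrt{D_k}/\mu\ge c\sqrt x\,|1-2x| . \tag{18}
$$

These normalized forms have determinant one. When $m_\uparrow\ne0$, we can thus write the singular values of $M_\uparrow$ between them as $|m_\uparrow|^{1/2}e^{\pm\varsigma_\uparrow}$, with $\varsigma_\uparrow\ge0$. Define $\varsigma_\downarrow$ in the same way.

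**Lemma 9.** *Suppose that a rule is stable and $m_\uparrow m_\downarrow\ge e^{-C_1\delta T}$. Then, for $x\ne1/2$ and with $C$ also depending on $C_1$,*

$$
\varsigma_\uparrow+\varsigma_\downarrow\le C\delta\left(T+\frac1{\sqrt x\,|1-2x|}\right).
$$

*Proof.* Suppose the state makes angle $\psi$ with the most expanded direction of the next compensation. By convexity, that compensation multiplies the squared norm by

$$
|m|\left(e^{2\varsigma}\cos^2\psi+e^{-2\varsigma}\sin^2\psi\right)\ge|m|\,e^{2\varsigma\cos2\psi}.
$$

Waiting $j$ ordinary steps replaces $\cos2\psi$ by $y_j=\cos(2\psi+2j\phi_k)$. Let $N=\lceil9/\min_{k\in\{1,K\}}|\sin2\phi_k|\rceil$. Summing geometric series gives

$$
\frac1N\sum_{j<N}(1+y_j)\left(y_j-\tfrac14\right)\ge\frac14-\frac3{4N|\sin\phi_k|}-\frac1{2N|\sin2\phi_k|}\ge\frac14-\frac29>0 .
$$

So $y_j>1/4$ for some $j<N$. Choose such a wait before every change. This defines a $T$-spaced schedule on which each round trip multiplies the squared norm by at least

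$$
m_\uparrow m_\downarrow\,\mu^{2N}e^{(\varsigma_\uparrow+\varsigma_\downarrow)/2}.
$$

Stability forces this number to be at most one. Now apply (18). ∎

### D.3 The Shortest Compensation

*Proof of Theorem 3.* Constants may depend on $\alpha$. We may assume $T\le T_*$. By padding, we may also assume that $T$ exceeds any prescribed constant. Since $\delta T\to0$, Lemma 8 gives the determinant hypothesis of Lemma 9.

Identify each $\Gamma_k$ with its symmetric matrix. Summing the squared singular values of $M_\uparrow$ gives

$$
\cosh2\varsigma_\uparrow=\frac{\operatorname{tr}\left(\operatorname{adj}(\Gamma_1)M_\uparrow^\top\Gamma_KM_\uparrow\right)}{2|m_\uparrow|\sqrt{D_1D_K}} .
$$

The numerator is a polynomial in $x$ of degree at most $2T+2$. Take $s=1/K$. By (17), a constant multiple $\Pi$ of this polynomial satisfies

$$
\Pi(x)=xF(x)\cosh(2\varsigma_\uparrow)\,\bigl(1+O(\delta^2/x)\bigr).
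$$

Call $x\in[1/T,\rho-1/T]$ *admissible* if $|1-2x|\ge c_1/T$, for a small constant $c_1$. At such a point, Lemma 9 gives $\varsigma_\uparrow\le C\delta T$. Hence

$$
|\Pi(x)-xF(x)|\le C\delta^2T^2. \tag{19}
$$

Let $W$ be the Chebyshev polynomial of $[1/T,\rho-1/T]$ of degree $J=2T+3$. In this interval, the set $\{|W|\ge1/2\}$ has $J+1$ components, on which the sign of $W$ alternates. Each component contains an admissible point. Indeed, if $\rho\le1/2$, every point is admissible. If $\rho>1/2$, the components near $1/2$ have length $\asymp1/T$, so it suffices to take $c_1$ small. Choose one admissible point in each component.

Let $p$ interpolate $xF$ at the zeros of $W$. By (5) and (6), the error $p-xF$ alternates in sign at the chosen points, and there

$$
|p-xF|\ge cT^{-3/2}\Lambda^{-2T}.
$$

If this lower bound exceeded the right side of (19), then $p-\Pi$ would have $J$ sign changes. This is impossible, since its degree is at most $J-1$. Therefore

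$$
T^{7/2}\Lambda^{2T}\ge c\kappa .
$$

Taking logarithms and using $T\le T_*\le C\log\kappa$ gives $T\ge T_*-C_\alpha$. ∎

### D.4 Learning Rate Warm-up

*Proof of Theorem 4.* Every warm-up rule has $m_\uparrow m_\downarrow=\mu^{2T}$, so Lemma 9 applies to every stable one. Suppose that $\delta T$ is below a sufficiently small constant.

For the buffer form, take $(k,k')=(1,K)$. The corresponding matrix $M$ has determinant $m=K\mu^T$. For the velocity form, take $(k,k')=(K,1)$, so that $m=\mu^T$. Define

$$
Z(x)=\sqrt{\frac k{k'}}\;\frac{\Gamma_{k'}\bigl(M(1,1)^\top\bigr)}{m\,\Gamma_k(1,1)} .
$$

We have $\Gamma_k(1,1)=k\eta\lambda$ and

$$
\Gamma_{k'}(w,w_-)=(w-w_-)(w-\mu w_-)+k'\eta\lambda ww_- .
$$

Since $M$ fixes $(1,1)$ at $\lambda=0$, the function $Z$ is a polynomial of degree at most $2T$.

Let $\dot d$ be the derivative of the final increment $w-w_-$ with respect to $\lambda$ at zero. In the buffer form, $\dot d=-k'\eta(1-\mu^T)/\delta$. In the velocity form, $\dot d=-\sum_j\mu^{T-j}a_j$. Both are nonpositive, so in either case

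$$
Z(0)=\sqrt{\frac k{k'}}\;\frac{k'\eta+\delta\dot d}{mk\eta}\le\frac{\mu^{-T}}{\sqrt K}\le\frac34. \tag{20}
$$

For $x\in[C_0\delta^2,\rho]$, the definition of the singular values gives

$$
e^{-2\varsigma}\le Z(x)\sqrt{\frac{k'D_k}{kD_{k'}}}\le e^{2\varsigma},
$$

where $\varsigma$ is the distortion of $M$. By (17), the square root is $1+O(x+\delta^2/x)$. Fix a small constant $x_1\le\min(\rho,1/4)$. If $\delta T$ is small enough, Lemma 9 yields

$$
|Z-1|\le\tfrac1{10}\qquad\text{on }\left[\frac{x_1}{16T^2},\,x_1\right].
$$

Let $Z_*=\max_{[0,x_1]}|Z-1|$. By Markov's inequality, $Z$ varies by at most $Z_*/2$ on $[0,x_1/(16T^2)]$. Thus $Z_*\le1/10+Z_*/2$, so $Z(0)\ge4/5$. This contradicts (20), and hence $T\ge c/\delta=c\sqrt\kappa$.

For the converse, immediate linear scaling has one exceptional step per change, with coefficients $(k'\eta,\mu k'/k)$. This step multiplies $\mathcal D$ by at most a constant. By Lemma 7, the padded compensation multiplies the energy by at most $Ce^{-c\delta(T-1)}$. This is at most $e^{-c\delta T/2}$ once $T\ge C'/\delta$, for a sufficiently large constant $C'$. Together with Lemma 7 for the remaining steps, this proves acceleration. ∎
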